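# A Grace Period for Every Algorithm: The Tight Price of Individual Fairness in Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Two identical customers who arrive close together expect the same offer. Jaillet, Podimata and Zhou (2024) formalized this requirement and modified several classical algorithms, one at a time, to meet it when the number of customer types is fixed. We ask whether *every* online algorithm can be made fair, with arbitrarily many types, and at what cost.

**Methodology/results:** We give one transformation, the *Shadow Grace Period*, that makes any online algorithm $(\alpha,\delta)$-fair. On every arrival sequence it keeps a $1-\varepsilon$ fraction of the algorithm's expected revenue, where
$$\varepsilon=O\left(\sqrt{\frac{\ln (kR)}{\alpha m}}+\frac{\ln(L/\delta)}{\alpha m}\right).$$
Here $m$ is the smallest capacity, $L$ the number of resources, $k$ the largest bundle size and $R$ the range of fares. The bound does not depend on the horizon or the number of types, and it extends to dynamic pricing and assortment decisions. We prove that it is optimal in all six parameters, up to an absolute constant. A square-root loss can be unavoidable even for the worst-case competitive ratio.

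**Managerial implications:** A seller can keep its existing algorithm, however complicated, and run it in the background to steer bid prices that rarely change. The cost of fairness vanishes as capacity grows. With many customer types it vanishes at a square-root rate, and no design does better in general.

## 1. Introduction

In network revenue management, a seller with limited resources makes irrevocable offers to customers who arrive one by one. An algorithm that manages revenue well may accept one traveler and turn away an identical traveler a minute later. Jaillet, Podimata and Zhou (2024) report survey evidence that customers resent such treatment. They propose bounding the probability that nearby identical customers receive different decisions. Their *Grace Period* achieves this by repeating the previous decision for a customer's type unless a rare coin toss permits a change.

Their results suggest that fairness is almost free, but they have two limits. First, each modification is tailored to one algorithm. The modification of dynamic bid prices raises regret from $O(\sqrt T)$ to $O(T^{2/3}\log T)$, and dynamic pricing is not treated. Second, the method reserves inventory for each type. An airline has a type for every itinerary and fare, so it may have more types than seats on any flight.

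Delaying an algorithm's decisions type by type does not remove these limits. A type may appear in one short burst and never return, so errors made on it cannot be repaired on the same type. We instead imitate the algorithm only in how much of each *resource* it consumes.

### 1.1. Main Contributions

**One transformation for all algorithms.** Theorem 1 applies to any online algorithm, as a black box. Its guarantee is multiplicative and holds sequence by sequence. It therefore preserves, up to the factor $1-\varepsilon$, competitive ratios, guarantees that use predictions, and optimality under arbitrarily correlated demand. Each customer requires one call to the original algorithm and one bid-price decision.

**The tight price of fairness.** Theorem 2 gives a matching lower bound. The square-root term appears with a single resource and a known arrival distribution. Theorem 3 shows that a square-root loss also occurs in the optimal competitive ratio.

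**Truthful posted prices.** The same construction turns any online algorithm into a posted-price mechanism, with an optimal loss (Theorem 4).

**Table 1.** Comparison with earlier guarantees. The number of types is $n$, and $C$ is the original competitive ratio.

| Setting | Jaillet et al. (2024) | This paper |
|---|---|---|
| Arbitrary algorithm, arbitrary $n$ | Not covered | Relative loss $\varepsilon$, tight |
| Dynamic bid prices, unknown i.i.d. demand, fixed $n$ | Regret $O(T^{2/3}\log T)$, under non-degeneracy | Regret $O(\sqrt T)$ |
| Adversarial arrivals | $C-O(\log m/m)$ for booking limits and nesting, fixed $n$ | $(1-\varepsilon)C$ for every algorithm |
| Pricing and assortments | Static prices | Every dynamic policy |

The memoryless coin comes from Jaillet et al. (2024). Exponential prices go back to Awerbuch, Azar and Plotkin (1993), and our potential argument is a drift analysis in the style of Neely (2010). The closest algorithms use dual descent to follow a spending plan fixed in advance (Jiang, Li and Zhang 2020; Stradi et al. 2025). Appendix A discusses this work and the sources of our lower-bound ideas.

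## 2. Network Revenue Management Model & Preliminaries

There are $L$ resources with capacities $m_j$, and $m=\min_j m_j$. An arrival sequence $I=(\theta_1,\dots,\theta_T)$ lists customer types from an arbitrary set. The seller observes $\theta_t$ and picks an offer $o_t$ from a finite set determined by the type.

An offer produces an outcome $(r,a)$, consisting of revenue $r$ and a consumption vector $a$. The outcome is drawn afresh from a known distribution that depends only on the type and the offer. Rejection is always available and produces the null outcome $(0,0)$. Let $J(\theta)$ be the set of resources that type $\theta$ can consume.

An online algorithm may randomize but must never exceed a capacity. We write $\mathrm{Rev}(\pi;I)$ for the expected revenue of algorithm $\pi$ on $I$. A stochastic arrival model is a distribution over $I$.

**Assumption 1 (Scale).** Every non-null outcome has $a\in[0,1]^L\setminus\{0\}$ and satisfies $\|a\|_1\le r\le \Gamma a_j$ for each $j$ with $a_j>0$.

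**Assumption 2 (Unprofitable sales can be withheld).** For every type $\theta$ and vector $p\ge0$, some offer maximizing $\mathbb E[r-p\cdot a]$ produces only null outcomes and outcomes with $r>p\cdot a$.

Let $o(\theta,p)$ be the first such offer in a fixed order. It depends on $p$ only through the coordinates in $J(\theta)$. The assumptions cover the usual models.

- **Quantity-based control.** The offers are accept and reject, and $o(\theta,p)$ accepts exactly when $r>p\cdot a$. In the *classical model*, each customer requests one unit of each of at most $k\le L$ resources and pays a fare in $[1,R]$. Rescaling money gives $\Gamma=kR$. Bounded multi-unit requests are handled by also rescaling quantities.
- **Price-based control.** An offer is a price for the requested bundle, and the customer buys with a known probability.
- **Assortment control.** Assumption 2 holds if any product may be withdrawn and withdrawing it never lowers another product's purchase probability.

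## 3. Definition of Individual Fairness Metrics

Each type belongs to one of $g$ *classes*. Two customers *compete* if they are in the same class and their sets $J$ intersect. For $s<t$ with $\theta_s=\theta_t$, let $d(s,t)$ be the number of customers among $s,\dots,t-1$ who compete with customer $s$.

Two choices of classes matter.

- With one class per type, $d$ is the within-type rank distance of Jaillet et al. (2024).
- With $g=1$, our default, $d$ counts the intervening customers who want one of the same resources.

Remark 3 shows that the first choice forces a constant loss when types are numerous.

Let $\mathcal H_s$ denote the history of types, offers and outcomes through customer $s$.

**Definition 1 (Individual Fairness).** An algorithm is *$(\alpha,\delta)$-fair* if, for every arrival sequence, there is an event $F$ with $\mathbb P[F]\le\delta$ such that
$$\mathbb P\big[o_t\ne o_s,\ F^c\mid\mathcal H_s\big]\le\alpha\, d(s,t)\qquad\text{whenever } s<t,\ \theta_s=\theta_t. \tag{1}$$

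In particular, outside $F$, an acceptance is followed by a nearby rejection only with small conditional probability, and vice versa. We always condition on the earlier customer, which is the case worked out by Jaillet et al. In their proof, $F$ is the event of a stock-out. Their general distance functions reach $1/\alpha$ at some rank distance $w_\alpha$, and are covered by replacing $\alpha$ with $\alpha/w_\alpha$.

Our objective is to determine the *price of fairness*
$$\varepsilon^\star=\sup_{\pi}\ \inf_{\pi'\text{ fair}}\ \sup_{I:\,\mathrm{Rev}(\pi;I)>0}\left(1-\frac{\mathrm{Rev}(\pi';I)}{\mathrm{Rev}(\pi;I)}\right),$$
where both algorithms are online.

## 4. The "Shadow Grace Period"

We simulate $\pi$ on the real arrivals, with its own inventory, and call this run the *shadow*. Each resource has a queue that measures how far real consumption has run ahead of the shadow's. Its bid price grows exponentially with the queue. The grace period applies to these bid prices: they stay frozen until a coin permits an update.

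Fix $\alpha\in(0,1]$ and $\delta\in(0,1)$, and set
$$\lambda=\ln(1+\Gamma),\qquad \eta=\frac12\sqrt{\frac{\alpha g\lambda}{m}},\qquad \bar Q=\frac\lambda\eta,$$
$$D(x)=\frac{1+2\ln(1+\alpha xL/\delta)}{\alpha},\qquad \kappa=1-\frac{g(\bar Q+D(m))}{m}.$$

**Algorithm 1: $\mathsf{SGP}(\pi)$.** For each class and each resource $j$, keep numbers $Q_j,U_j,V_j$, initially zero, and the bid price $p_j=e^{\eta Q_j}-1$. For customer $t$, use the variables of her class.

1. Make the offer $o(\theta_t,p)$ and observe its outcome $(r_t,u_t)$.
2. Give $\theta_t$ to $\pi$. Independently simulate the outcome $(\hat r_t,v_t)$ of its offer, and report that outcome to $\pi$.
3. For each $j\in J(\theta_t)$, add $u_{tj}$ to $U_j$ and $v_{tj}$ to $V_j$.
4. Toss one fresh coin with heads probability $\alpha$. *Reprice* each $j\in J(\theta_t)$ if the coin is heads or if $U_j>D(m_j)-1$. Repricing sets
$$Q_j\leftarrow(Q_j+U_j-\kappa V_j)^+,\qquad U_j\leftarrow0,\qquad V_j\leftarrow0.$$

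**Theorem 1.** *Suppose that*
$$\varepsilon:=4\sqrt{\frac{g\ln(1+\Gamma)}{\alpha m}}+\frac{g\big(1+2\ln(1+\alpha mL/\delta)\big)}{\alpha m}<1.$$
*For every online algorithm $\pi$, the algorithm $\mathsf{SGP}(\pi)$: (i) never exceeds a capacity, (ii) is $(\alpha,\delta)$-fair, and (iii) satisfies, on every arrival sequence $I$,*
$$\mathrm{Rev}(\mathsf{SGP}(\pi);I)\ge(1-\varepsilon)\,\mathrm{Rev}(\pi;I).$$

The main difficulty is that prices stay frozen for random periods. These periods are correlated with sales, and across resources. The next lemma bounds their effect in proportion to sales, which keeps the horizon out of the guarantee.

Fix a class and a resource $j$. A customer *touches* this pair if she is in the class and $j\in J(\theta_t)$. Repricings divide the touching customers into *epochs*, the last of which may be unfinished.

**Lemma 1.** *For each touching customer $t$, let $z_t\in[0,1]$ be determined before her coin is tossed. Let $w_t\ge0$ be a bounded weight that is fixed at the start of each epoch. Let $W_t$ be the sum of $z$ over the current epoch through $t$. For $0<\xi<\alpha$, define*
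$$Z=\mathbb E\sum_t w_tz_t,\qquad A=\mathbb E\sum_t w_tz_t\big(e^{\xi W_t}-1\big),\qquad G=\mathbb E\sum_{t\text{ ends an epoch}}w_t\big(e^{\xi W_t}-1\big).$$
*Then $A\le \dfrac{\xi}{\alpha-\xi}Z$ and $G\le\dfrac{\alpha\xi}{\alpha-\xi}Z$.*

*Proof.* Each coin is independent of $w_t$ and $W_t$, and heads ends an epoch. Since $z_t\le1$,
$$\alpha A\le\mathbb E\sum_t\mathbf 1\{\text{coin }t\text{ is heads}\}\,w_t\big(e^{\xi W_t}-1\big)\le G.$$
Customer $t$ increases $e^{\xi W}$ by at most $\xi z_te^{\xi W_t}$. Telescoping within each epoch gives $G\le\xi(A+Z)$. All three quantities are finite, so the two inequalities imply both claims. ∎

*Proof of Theorem 1.* The condition $\varepsilon<1$ gives $0<\kappa<1$ and $\eta<\alpha/8$.

**Part 1: Feasibility.** Fix a class and a resource $j$. Step 4 ensures $U_j\le D(m_j)$ at all times.

If an epoch starts with $Q_j\ge\bar Q$, then $p_j\ge\Gamma$. Every outcome using $j$ then has $r\le\Gamma a_j\le p\cdot a$, so Assumption 2 gives $U_j=0$ throughout the epoch. Repricing never increases $Q_j+U_j$. By induction,
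$$Q_j+U_j\le\bar Q+D(m_j)\quad\text{at all times}.$$

The queue $Q_j$ is at least the sum of $U_j-\kappa V_j$ over completed epochs. The class's real consumption of $j$ is therefore at most $\kappa$ times its shadow consumption, plus $\bar Q+D(m_j)$. The shadow is feasible, so total real consumption of $j$ is at most
$$\kappa m_j+g\big(\bar Q+D(m_j)\big).$$
Since $D$ is concave and $D(0)>0$, the ratio $D(x)/x$ is nonincreasing. Hence $g(\bar Q+D(m_j))\le(1-\kappa)m_j$, which proves (i).

**Part 2: Fairness.** Let $F$ be the event that $U_j>D(m_j)-1$ ever occurs, for some class and resource.

Fix $j$ and apply Lemma 1 with $z_t=u_{tj}$, $w_t=1$ and $\xi=\alpha/2$. Summing over classes and using Part 1 gives
$$\mathbb E\sum_{\text{epochs of }j}\big(e^{\alpha U/2}-1\big)\le\alpha m_j,$$
where $U$ is the epoch's total real consumption. An epoch with $U>D(m_j)-1$ contributes more than $\alpha m_jL/\delta$. By Markov's inequality, such an epoch exists with probability at most $\delta/L$. Thus $\mathbb P[F]\le\delta$.

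Now take $s<t$ with $\theta_s=\theta_t$. Outside $F$, the prices relevant to this type change only when a competing customer's coin is heads. There are $d(s,t)$ such coins between the two offers, and they are independent of $\mathcal H_s$. A union bound gives (1).

**Part 3: Revenue.** Define
$$\Phi(x)=\frac{e^{\eta x}-1}{\eta}-x.$$
This function is nonnegative and vanishes at zero. It is increasing on $[0,\infty)$ and satisfies $\Phi(x)\le\Phi(|x|)$.

Consider an epoch with initial queue $Q$, price $p=e^{\eta Q}-1$ and net consumption $S=U-\kappa V$. Direct expansion gives
$$\Phi\big((Q+S)^+\big)\le\Phi(Q+S)=\Phi(Q)+pS+(1+p)\Phi(S). \tag{2}$$
Put $z_t=|u_{tj}-\kappa v_{tj}|\in[0,1]$, and let $W$ be its total over the epoch. Then
$$\Phi(S)\le\Phi(W)=\int_0^W(e^{\eta x}-1)\,dx\le\sum_{t\text{ in the epoch}}z_t\big(e^{\eta W_t}-1\big).$$

Close all unfinished epochs at time $T$, and sum (2) over epochs, resources and classes. The potentials start at zero and end nonnegative. Apply Lemma 1 with $w_t=1+p$ and $\xi=\eta$, and write $\gamma=\eta/(\alpha-\eta)<1/7$. With $p_t$ denoting the price vector used for customer $t$, we obtain
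$$0\le\mathbb E\sum_{t,j}\Big[p_{tj}(u_{tj}-\kappa v_{tj})+\gamma(1+p_{tj})(u_{tj}+\kappa v_{tj})\Big]. \tag{3}$$

Define
$$\rho=\mathbb E\sum_t r_t,\qquad\hat\rho=\mathbb E\sum_t\hat r_t,\qquad \Lambda=\mathbb E\sum_t p_t\cdot u_t,\qquad\hat\Lambda=\mathbb E\sum_t p_t\cdot v_t.$$
The shadow is an exact simulation, so $\hat\rho=\mathrm{Rev}(\pi;I)$. Assumption 1 gives $\|u_t\|_1\le r_t$ and $\|v_t\|_1\le\hat r_t$. Thus (3) implies
$$0\le(1+\gamma)\Lambda-\kappa(1-\gamma)\hat\Lambda+\gamma\rho+\gamma\kappa\hat\rho. \tag{4}$$

The vector $p_t$ is fixed before either outcome at time $t$ is drawn. The real offer maximizes the expected margin at these prices, so it does at least as well as both rejection and the shadow's offer. Therefore
$$\Delta:=\rho-\Lambda\ge\max\{0,\ \hat\rho-\hat\Lambda\}.$$
Substitute $\Lambda=\rho-\Delta$ and $\hat\Lambda\ge\hat\rho-\Delta$ into (4):
$$0\le(1+2\gamma)\rho-\kappa(1-2\gamma)\hat\rho-\big[(1+\gamma)-\kappa(1-\gamma)\big]\Delta.$$
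The bracket is positive, so
$$\rho\ge\kappa\,\frac{1-2\gamma}{1+2\gamma}\,\hat\rho=\kappa\,\frac{\alpha-3\eta}{\alpha+\eta}\,\hat\rho\ge\left(1-\frac{g(\bar Q+D(m))}{m}-\frac{4\eta}{\alpha}\right)\hat\rho=(1-\varepsilon)\hat\rho. \qquad∎$$

**Remark 1 (Different types).** With $g=1$, all customers face the same bid prices. In the classical model, the proof of (1) therefore also bounds the probability that one customer is rejected while a nearby customer is accepted who requests more and pays less.

**Remark 2 (Unconditional fairness).** Suppose we only require $\mathbb P[o_t\ne o_s]\le\alpha(t-s)$. Take $g=1$ and reprice all resources after every $B=\lceil1/\alpha\rceil$ customers, starting at a uniformly random offset. Part 1 holds with $D\equiv B$. Inequality (3) holds with $\gamma=e^{\eta B}-1$, because $W_t\le B$. The loss is then $O(\sqrt{\lambda/(\alpha m)})$, with no failure event and no dependence on $L$.

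## 5. Individually Fair RM Algorithms under Stochastic and Adversarial Arrivals

Since Theorem 1 holds for each sequence, we may average it or take a worst case.

**Corollary 1.** *If $\pi$ has competitive ratio $C$, then $\mathsf{SGP}(\pi)$ has competitive ratio at least $(1-\varepsilon)C$. Under any arrival distribution, the best fair policy earns at least $1-\varepsilon$ times the revenue of the best online policy.*

Next, consider the stochastic model of Jaillet et al. (2024). It has $n$ fixed types, fixed fares and requests, and capacities $\Theta(T)$. Regret is the expected shortfall from the hindsight optimum. Take $g=n$, so that the distance is their rank distance.

**Corollary 2.** *Every online algorithm $\pi$ in this model has an $(\alpha,\delta)$-fair version with regret at most*
$$\mathrm{Regret}(\pi)+O\left(\sqrt{T/\alpha}+\frac{\ln(T/\delta)}{\alpha}\right).$$

*Proof.* The additional loss is at most $\varepsilon\cdot O(T)$. If $\varepsilon\ge1$, rejecting everyone satisfies the bound. ∎

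Bid prices updated by online gradient descent have regret $O(\sqrt T)$ under i.i.d. arrivals with unknown rates (Li, Sun and Ye 2020; Balseiro, Lu and Mirrokni 2023). For fixed $\alpha$ and $\delta=1/T$, their fair version therefore also has regret $O(\sqrt T)$. It solves no linear program and needs no non-degeneracy assumption. This closes the only gap in the regret table of Jaillet et al.

## 6. The Tradeoff between Revenue and Individual Fairness

### 6.1. A Matching Lower Bound

**Theorem 2.** *Consider the classical model with $g=1$ and all capacities equal to an integer $m\ge3$. For $R\ge4$, $1\le k\le L$, $\alpha\le1/8$ and $0<\delta\le1/64$,*
$$\varepsilon^\star=\Theta\left(\min\left\{1,\ \sqrt{\frac{\ln(kR)}{\alpha m}}+\frac{\ln(L/\delta)}{\alpha m}\right\}\right),$$
*with absolute implied constants.*

The two terms have different causes. The first is the cost of reacting slowly to information. When news changes the value of inventory, an unconstrained seller reverses its decision at once, and a fair seller cannot. The following proposition allows any number of classes.

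**Proposition 1.** *Let $\alpha,\delta\le1/8$. Let $B,\nu,\ell$ be positive integers with $B\le1/(4\alpha)$ and $3g\ell\nu^2B\le m$. Suppose that either (a) $R\ge3\cdot2^{\ell-1}$, or (b) $R\ge4$ and $k\ge2^\ell$. Then there is an arrival distribution under which every $(\alpha,\delta)$-fair algorithm earns at most*
$$1-\frac{g\ell\nu B}{80m}$$
*times the optimal online revenue. In case (a), one resource suffices.*

The second term is the cost of avoiding an abrupt stock-out.

**Proposition 2.** *Let $\alpha\le1/8$ and $0<\delta\le1/64$. Every $(\alpha,\delta)$-fair algorithm loses, on some sequence, at least a fraction*
$$\frac1{72}\min\left\{1,\frac{\ln(L/\delta)}{\alpha m}\right\}$$
*of the revenue of first-come-first-serve.*

Both propositions are proved in Appendix B.

*Proof of Theorem 2.* For the upper bound, we may assume $\alpha m\ge1$. Apply Theorem 1 with $\Gamma=kR$, or reject everyone if $\varepsilon\ge1$. Then use
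$$\ln(1+\alpha mL/\delta)\le\ln(1+\alpha m)+\ln(L/\delta)\le\sqrt{\alpha m}+\ln(L/\delta).$$

For the lower bound, start with
$$B=\lfloor1/(4\alpha)\rfloor,\qquad \ell=\max\{\lfloor\log_2(2R/3)\rfloor,\lfloor\log_2k\rfloor\}=\Theta(\ln(kR)).$$
If $3\ell B\le m$, take $\nu=\lfloor\sqrt{m/(3\ell B)}\rfloor$. Proposition 1 gives a loss of $\Omega(\sqrt{\ell B/m})$.

Otherwise, decrease $\ell$ and then $B$, one unit at a time and never below one, until $3\ell B\le m$. Each step at most halves the product, so $3\ell B>m/2$. Taking $\nu=1$ gives a constant loss.

In either case, a bound on expected revenue under a distribution implies the same bound on some sequence. Proposition 2 supplies the second term. ∎

**Remark 3 (The number of types).** Let $\alpha m\ge1$ and $n\ge4$. With $g=\ell=1$, construction (a) uses at most $4\nu$ types. With $n$ types, the price of fairness is therefore
$$\Omega\big(\min\{n/(\alpha m),\,1/\sqrt{\alpha m}\}\big).$$
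With $\nu=\ell=1$, it uses $g+2$ types, and the proof also applies to rank distance. (Arbitrarily small fare perturbations can replace the class labels.) Under rank distance, the price is therefore $\Omega(\min\{1,n/(\alpha m)\})$. The fast rates known for fixed $n$ cannot hold uniformly in $n$ under either distance.

### 6.2. Competitive Ratios

Theorem 2 compares algorithms sequence by sequence. One might hope that the best worst-case ratio suffers less. This fails in general once the seller may choose between two products for a customer.

**Theorem 3.** *Let $B\ge80$ be even, let $n\ge B$ be sufficiently large, and set $\alpha=1/(8B)$ and $m=nB/2$. There is an instance with $n$ types, $2n^2$ resources of capacity $m$, and unit fares, with the following property. For every $\delta\le1/4$, the optimal competitive ratio of $(\alpha,\delta)$-fair algorithms is smaller than the unconstrained optimal ratio by at least*
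$$\frac1{16}\sqrt{\frac{\ln n}{n}}.$$

In this instance $n=16\alpha m$ and $\Gamma=n^2$. The gap is thus of order $\sqrt{\ln\Gamma/(\alpha m)}$, matching Corollary 1 when $\delta\ge1/m$. The obstruction is that a fair seller must assign identical customers in large groups, and large groups cannot be balanced well across resources. The proof is in Appendix B.

## 7. Extension: Truthful Posted Prices

Now let offers be bundles, and let $r$ be a buyer's private value for a bundle. The objective is total value.

**Theorem 4.** *Every online algorithm can be converted into a truthful mechanism that posts anonymous item prices. On every sequence, the mechanism keeps a fraction at least*
$$1-4\sqrt{\ln(1+\Gamma)/m}-1/m$$
*of the algorithm's expected welfare. In the classical model with $R\ge4$, a loss of $\Omega(\min\{1,\sqrt{\ln(kR)/m}\})$ is unavoidable for dominant-strategy truthful online mechanisms.*

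*Proof.* Run Algorithm 1 with $g=\alpha=1$ and charge $p\cdot a$. Every epoch contains one buyer, so Parts 1 and 3 hold with $D\equiv1$. A buyer takes her preferred bundle at the posted prices and then reports her values to the shadow. Her report affects only later prices, so truthful reporting is weakly dominant. The lower bound is proved in Appendix B. ∎

## 8. Discussion

Individual fairness does not require a special relationship between the fairness mechanism and the revenue algorithm. When $\alpha m$ is large compared with $\ln(kR)$ and $\ln(L/\delta)$, any algorithm can be made fair at a small cost, and Theorem 2 identifies the worst-case order of that cost.

Three limits remain. First, particular algorithms on a fixed set of types can lose less than our general bound. Theorem 1 does not supersede the $O(\log m/m)$ guarantees of Jaillet et al. for booking limits and nesting. Second, for $g>1$ we match the square-root term but not the term involving $\delta$. Third, in pricing and assortment problems we need purchase probabilities to simulate the shadow, although we never need the arrival distribution.

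## References

Akan M, Ata B (2009). Bid-price controls for network revenue management: Martingale characterization of optimal bid prices. *Math. Oper. Res.* 34(4).

Arsenis M, Kleinberg R (2022). Individual fairness in prophet inequalities. *EC*.

Ata B, Akan M (2015). On bid-price controls for network revenue management. *Stochastic Systems* 5(2).

Awerbuch B, Azar Y, Meyerson A (2003). Reducing truth-telling online mechanisms to online optimization. *STOC*.

Awerbuch B, Azar Y, Plotkin S (1993). Throughput-competitive on-line routing. *FOCS*.

Balseiro S, Lu H, Mirrokni V (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71(1).

Banihashem K, Hajiaghayi M, Kowalski D, Krysta P, Olkowski J (2024). Power of posted-price mechanisms for prophet inequalities. *SODA*.

Chawla S, Miller JB, Teng Y (2019). Pricing for online resource allocation: Intervals and paths. *SODA*.

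Dwork C, Hardt M, Pitassi T, Reingold O, Zemel R (2012). Fairness through awareness. *ITCS*.

En C, Faenza Y, Lodi A, Muñoz G (2026). Fair online resource allocation. arXiv:2606.18679.

Feller W (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Gupta S, Kamble V (2021). Individual fairness in hindsight. *JMLR* 22.

Jaillet P, Podimata C, Zhou Z (2024). Grace period is all you need: Individual fairness without revenue loss in revenue management. arXiv:2402.08533.

Jiang J, Li X, Zhang J (2020). Online stochastic optimization with Wasserstein based non-stationarity. arXiv:2012.06961.

Kalai A, Vempala S (2005). Efficient algorithms for online decision problems. *JCSS* 71(3).

Li X, Sun C, Ye Y (2020). Simple and fast algorithm for binary integer and online linear programming. *NeurIPS*.

Mertens JF, Zamir S (1977). The maximal variation of a bounded martingale. *Israel J. Math.* 27.

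Myerson R (1981). Optimal auction design. *Math. Oper. Res.* 6(1).

Neely M (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Neyman A (2013). The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26.

Spencer J (1985). Six standard deviations suffice. *Trans. AMS* 289(2).

Stradi FE, Castiglioni M, Marchesi A, Gatti N, Kroer C (2025). No-regret learning under adversarial resource constraints: A spending plan is all you need! arXiv:2506.13244.

Talluri K, van Ryzin G (1998). An analysis of bid-price controls for network revenue management. *Management Sci.* 44(11).

## Appendix A. Other Related Work

**Individual fairness.** Dwork et al. (2012) require similar individuals to receive similar distributions over outcomes. Gupta and Kamble (2021), Arsenis and Kleinberg (2022) and En et al. (2026) study sequential versions. Definition 1 follows Jaillet et al. (2024) in bounding the probability that realized decisions differ. Their treatment of dynamic bid prices also runs an auxiliary algorithm, but only during an initial estimation phase.

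**Bid prices and spending plans.** Talluri and van Ryzin (1998) establish the asymptotic optimality of bid prices. Akan and Ata (2009) and Ata and Akan (2015) study martingale bid prices under general demand. The latter paper bounds the loss from predictable prices in terms of the variation of demand. Jiang et al. (2020) and Stradi et al. (2025) follow a given spending plan and obtain additive regret bounds. Our plan is generated online by an arbitrary algorithm, our prices are frozen at random, and our guarantee is multiplicative and independent of the horizon. Lazy updating is familiar from online learning (Kalai and Vempala 2005).

**Truthful mechanisms.** Awerbuch, Azar and Meyerson (2003) reduce truthful online mechanisms to online algorithms, with a logarithmic loss for profit. Banihashem et al. (2024) convert algorithms into posted prices for independent buyers. Chawla, Miller and Teng (2019) ask for a general theorem that posted prices perform nearly as well as online algorithms. Theorem 4 gives one for large supply.

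**Lower bounds.** Proposition 1 adapts the idea that martingales can have large total variation (Mertens and Zamir 1977; Neyman 2013). Proposition 2 is a quantitative form of the stock-out obstruction observed by Jaillet et al. Theorem 3 uses a standard random-matrix argument from discrepancy theory (see Spencer 1985).

## Appendix B. Supplementary Material for Sections 6 and 7

All sequences below can be padded with empty periods, so knowing the horizon does not help the seller.

### B.1. Proof of Proposition 1

**The arrivals.** There are up to $\ell$ phases. In each phase, a simple symmetric random walk $Z$ starts at zero and takes one step per round. The phase ends when $|Z|=\nu$ or after $\nu^2$ rounds.

The number $N$ of rounds in a phase satisfies $\mathbb EN\ge\nu^2/2$. Indeed, optional stopping gives $\mathbb EN=\mathbb EZ_N^2\ge\nu^2\,\mathbb P[|Z_N|=\nu]$, while also $\mathbb EN\ge\nu^2\,\mathbb P[|Z_N|<\nu]$.

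Phase $i$ has a bundle $a$ and a scale $b_i$. Put $y=b_i(2+Z/\nu)$ and $h=b_i/\nu$. A round that starts at value $y$ consists of the following customers, all requesting $a$:

1. $B$ customers of each class, with fare $y+h/2$.
2. One signal customer, whose fare is the new value $y\pm h$.
3. Another $B$ customers of each class, with the original fare $y+h/2$.

After the phases, a vector $Y\ge0$ is determined. For each $j$ with $Y_j>0$, a final wave of $m$ customers requests resource $j$ at fare $Y_j$. The two cases are as follows.

*(a) One resource.* Let $b_i=2^{i-1}$. After phase $i<\ell$, continue to the next phase with probability $y/2^{i+1}$. Otherwise stop and set $Y=0$. After phase $\ell$, set $Y=y$. Phase $i$ is reached with probability $1/b_i$, and $\mathbb EY=2$. All fares lie in $[1,3\cdot2^{\ell-1}]$.

*(b) Resources indexed by $\{0,1\}^\ell$.* All phases occur, and $b_i=1$. Phase $i$ uses the bundle $\{j:j_i=1\}$. Let $y_i$ be its final value. At the end, draw $\zeta\in\{0,1\}^\ell$ with independent coordinates and $\mathbb P[\zeta_i=1]=y_i/4$. Set $Y_\zeta=4$ and all other coordinates of $Y$ to zero. All fares lie in $[1,4]$.

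In both cases, the current value $y$ equals the conditional expectation of $a\cdot Y$ given the arrivals so far. Also, $\mathbb E\|Y\|_1\le4$. At most $\ell\nu^2(2gB+1)\le m$ customers precede the final wave, so all of them can be accepted.

**Revenue accounting.** Let $X_t$ indicate acceptance of a customer before the final wave, and let $y^{(t)}$ be the current value once she has arrived. The final wave earns at most $Y_j$ per remaining unit of resource $j$. Every online algorithm therefore has expected revenue at most
$$m\,\mathbb E\|Y\|_1+\mathbb E\sum_tX_t\big(r_t-y^{(t)}\big). \tag{5}$$
Equality holds if the algorithm sells all it can to the final wave. An optimal policy accepts exactly the earlier customers with positive surplus $r_t-y^{(t)}$.

The first group in a round has surplus $h/2$, and the signal has surplus zero. The second group has surplus $-h/2$ after an upward step and $3h/2$ after a downward step. The optimal policy thus gains $\frac54gBh$ per round in expectation. Its total revenue is at most
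$$4m+\tfrac54g\ell\nu B\le5m.$$

**The loss from fairness.** Fix the arrivals before a round. Pair the $q$-th customers of a class in the two groups. They are identical and at distance at most $B+1$.

Let $x$ be the first customer's acceptance probability. Let $x^+$ be the second customer's acceptance probability after an upward step. The algorithm is online, so $x$ does not depend on the step. Fairness on a sequence with an upward step gives
$$x-x^+\le\alpha(B+1)+\delta\le\tfrac12.$$
Relative to the optimal policy, this pair loses at least
$$\frac h2(1-x)+\frac12\cdot\frac h2\,x^+\ \ge\ \frac h4(1-x+x^+)\ \ge\ \frac h8$$
in (5).

A round contains $gB$ pairs. Phase $i$ is reached with probability $1/b_i$, so it contributes an expected loss of at least
$$\frac1{b_i}\cdot\frac{\nu^2}{2}\cdot gB\cdot\frac{b_i}{8\nu}=\frac{g\nu B}{16}.$$
Summing over the $\ell$ phases and dividing by $5m$ proves the proposition. ∎

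This proof uses fairness only to bound $x-x^+$. It therefore also shows that the loss in Remark 2 is optimal.

### B.2. Proof of Proposition 2

Set
$$w=\min\left\{m,\left\lfloor\frac{\ln(L/(16\delta))}{3\alpha}\right\rfloor\right\}.$$
Since $L/\delta\ge64$ and $\alpha\le1/8$, we have $w\ge1$ and $w\ge\min\{m,\ln(L/\delta)/(18\alpha)\}$.

**The sequence.** We build one wave for each resource in turn. Its customers are identical and request that resource at fare one. Given the earlier waves, consider the probability that the algorithm accepts more than $m-w$ of the first $m$ customers of this wave.

- If it is below $1/2$, the wave is *short* and has $m$ customers.
- Otherwise the wave is *long* and has $m+w$ customers.

This defines a deterministic sequence on which first-come-first-serve earns $Lm$.

**Few waves are long.** Let $F$ be the failure event for this sequence. Let $\tau$ be the first time the martingale $\mathbb P[F\mid\mathcal H_t]$ exceeds $1/2$. Doob's inequality gives $\mathbb P[\tau<\infty]\le2\delta$.

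On $\{\tau>t+1\}$ we have $\mathbb P[F^c\mid\mathcal H_{t+1}]\ge1/2$. For consecutive identical customers, (1) therefore gives
$$\mathbb P[o_{t+1}\ne o_t,\ \tau>t+1\mid\mathcal H_t]\le2\alpha. \tag{6}$$

Suppose that $\tau>t$, that customer $t$ is accepted and leaves $x$ units, and that at least $x+1$ identical customers follow. We claim that
$$\mathbb P[\tau\le t+x+1\mid\mathcal H_t]\ge(1-2\alpha)^{x+1}. \tag{7}$$
By (6), with probability at least $1-2\alpha$, either $\tau=t+1$ or the next customer is accepted. When $x=0$, acceptance is impossible. Induction on $x$ proves (7).

In a long wave, inventory falls to $w-1$ within the first $m$ customers, before $\tau$, with probability at least $1/2-2\delta\ge1/4$. By (7), the probability that $\tau$ falls in this wave is at least
$$\tfrac14(1-2\alpha)^w\ge\tfrac14e^{-3\alpha w}\ge4\delta/L.$$
These events are disjoint, so at most $L/2$ waves are long.

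Each short wave loses at least $w/2$ in expectation. The relative loss is thus at least $w/(4m)$, as required. ∎

### B.3. Proof of Theorem 3

**A sign matrix.** We claim that there is a matrix $\Psi\in\{\pm1\}^{n^2\times n}$ such that
$$\|\Psi x\|_\infty\ge\frac B4\sqrt{n\ln n} \tag{8}$$
for every $x\in\{-B,\dots,B\}^n$ with at least $n/4$ coordinates equal to $\pm B$.

We use the binomial moderate-deviation theorem (Feller 1968, §VII.6). It states that a sum of $N$ independent uniform signs exceeds $z\sqrt N$ with probability asymptotic to the standard normal tail at $z$, when $z\to\infty$ and $z=o(N^{1/6})$. For $n/4\le N\le n$ and large $n$, such a sum therefore exceeds $\frac14\sqrt{n\ln n}$ with probability at least $n^{-1/8-o(1)}\ge2n^{-1/2}$.

Fix $x$ and draw a uniformly random row. Apply this estimate to the coordinates where $|x_i|=B$. The remaining coordinates independently contribute a nonnegative amount with probability at least $1/2$. Each row thus certifies (8) with probability at least $n^{-1/2}$.

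All $n^2$ rows fail with probability at most $e^{-n^{3/2}}$. There are at most $(3n)^n$ vectors $x$, so a union bound proves the claim.

**The instance.** Each row $j$ has two resources, $(j,+)$ and $(j,-)$. A type-$i$ customer can be rejected, or sold product $\sigma\in\{+,-\}$ at fare one. That product uses one unit of $(j,\sigma\Psi_{ji})$ for every $j$.

Suppose $N$ customers are accepted. Let $x_i$ be the number of type-$i$ sales of product $+$ minus the number of product $-$. The loads are $(N\pm(\Psi x)_j)/2$, so the allocation is feasible exactly when
$$N+\|\Psi x\|_\infty\le2m. \tag{9}$$

**An unconstrained algorithm.** For each type, choose the first product uniformly at random and then alternate. Sell whenever the planned product fits.

Fix a sequence of $T$ customers. Put $E=\lceil4\sqrt{n\ln n}\rceil$ and $N=\min\{T,2m-E\}$. The planned vector $x$ for the first $N$ customers has independent symmetric coordinates in $\{0,\pm1\}$. By Hoeffding's inequality and a union bound, $\|\Psi x\|_\infty\le E$ with probability at least $1-2n^{-6}$. On this event, all $N$ planned sales fit.

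The hindsight optimum is at most $\min\{T,2m\}$. For large $n$, the competitive ratio is therefore at least
$$1-2n^{-6}-\frac E{nB}\ \ge\ 1-\frac5B\sqrt{\frac{\ln n}n}\ \ge\ 1-\frac1{16}\sqrt{\frac{\ln n}n}.$$

**Every fair algorithm.** Present a block of $B$ consecutive customers of each type. Splitting every block equally earns $nB=2m$.

By (1), the expected number of changes of offer within blocks, counted only outside $F$, is at most $\alpha nB=n/8$. By Markov's inequality, with probability at least $1-1/4-\delta\ge1/2$, more than half of the blocks receive a constant offer.

In that case, either $n/4$ blocks are rejected entirely, or $n/4$ coordinates of $x$ equal $\pm B$. The first alternative loses at least $nB/4$. The second loses at least $\frac B4\sqrt{n\ln n}$, by (8) and (9). The fair competitive ratio is therefore at most
$$1-\frac18\sqrt{\frac{\ln n}{n}}.$$
Subtracting the two bounds proves the theorem. ∎

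### B.4. The Lower Bound in Theorem 4

Use the phases of Appendix B.1, with $\ell\nu^2\le m$, but let each round consist of a single buyer. Her value is $y\pm h/2$, and the walk moves to $y\pm h$ with the same sign.

In (5), a high-value buyer has surplus $-h/2$ and a low-value buyer has surplus $h/2$. The optimal online algorithm accepts only the low-value buyers and gains $h/4$ per round. Its welfare is at most $5m$.

In a truthful mechanism, a buyer's acceptance probability is nondecreasing in her value when the other reports are fixed (Myerson 1981). An online mechanism's acceptance decision does not depend on later reports. Its expected gain in each round is therefore at most zero.

The total loss is at least $\ell\nu/8$, which is a fraction at least $\ell\nu/(40m)$ of the optimum. Take $\ell$ to be the smaller of $m$ and the initial value of $\ell$ in the proof of Theorem 2, and take $\nu=\lfloor\sqrt{m/\ell}\rfloor$. This gives the stated bound. ∎
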